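# A Second-Moment Proof of the Sample Complexity Bound for Bandits with Shifting Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit fixed-confidence best arm identification with Shifting Means, where an adversary moves all mean rewards by a common offset in every round. Zierahn, Koolen, Agrawal, Katsimerou and van der Hoeven (2026) proved that their algorithm ISM is $\delta$-correct and stops after at most $(1+o(1))\ln(1/\delta)/D^*$ rounds in expectation, where $1/D^*$ is at most of order $K(\sigma^2+U^2)\Delta_{\min}^{-2}$. We give a short proof of this theorem, for the same algorithm and with the same constants. It consists of a one-round bound on the drift of the evidence and a second-moment identity at the stopping time. It needs no tail bounds, no good events, and no formula for or continuity of the optimal parameters. The resulting bound holds for every $\delta$.

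## 1 Introduction

In Best Arm Identification (BAI) with fixed confidence, a learner samples from $K$ arms until it can name the one with the largest mean, with error probability at most $\delta$. In the Shifting Means model of Zierahn et al. (2026), only the differences between the means stay constant. Their algorithm, Importance Weights for Shifting Means (ISM), accumulates importance-weighted evidence for each pair of arms and tunes it to the current gap estimates. Their main theorem says that, to first order, ISM needs no more samples than if it had been tuned to the true gaps.

The original proof shows that the tuning stays near the optimal tuning outside events of summable probability. It rests on eleven lemmas (in their Appendices B, C, G and H). These solve part of the tuning problem in closed form, bound the resulting hyperbolic functions, establish continuity of the optimisers, and derive and combine Bernstein-type inequalities for the estimates and the evidence.

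Two observations make these steps unnecessary. First, the tuning does not have to converge. The drift of the evidence is linear in the gap with bounded slope, so in every round the lost drift is at most a constant times the estimation error. Second, the estimation error does not have to be small with high probability. We only need its expected sum up to the stopping time $\tau$, and second moments bound this by a multiple of $(\mathbb E\tau)^{3/4}$. Together they give

$$
\mathbb E\tau\;\le\;\frac{1}{D^*}\ln\frac{K-1}{\delta}+C\,(\mathbb E\tau)^{3/4},
$$

which we prove for a truncation of $\tau$ and then solve.

**Contributions.**

1. We prove the sample complexity theorem for ISM from three short lemmas, in a form valid for every $\delta$ (Theorem 5). The complete proof is Appendix B.
2. We recover the interpretable bounds on $D^*$ without solving the tuning problem (Theorem 6).
3. We show that the limit of $\mathbb E\tau/\ln(1/\delta)$ exists and equals $1/D^*$ (Proposition 7).

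**Limitations.** Our constant $C$ is crude, so the bound is loose for moderate $\delta$. The proof of $\delta$-correctness was already short, and we include it only for completeness. The worst-case lower bound of Zierahn et al. over all algorithms is a separate result, which we neither use nor reprove.

**Related Work.** The model, the algorithm, Theorem 1, the asymptotic part of Theorem 5 and the bounds in Theorem 6 are due to Zierahn et al. (2026). We also take from them the convexity of the safety constraint, and the point that an importance-weighted reward has variance of order $1/w$. Their proof, the only one we know of, adapts the analysis of Track-and-Stop by Garivier and Kaufmann (2016). Kim (2026) studies BAI with adversarial shifts in a related linear model.

Comparing objective values, rather than optimisers, is an idea from finite-confidence analyses of stationary bandits (Degenne, Koolen and Ménard, 2019). Closest to our Lemma 3 is the analysis of Track-and-Stop by Poiani, Bernasconi and Celli (2025). They also obtain a remainder with exponent $3/4$, using good events and exponential concentration.

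Taking expectations at a truncated stopping time is classical in renewal theory and sequential analysis (Chow and Robbins, 1963; Chow, Robbins and Teicher, 1965). Robbins and Siegmund (1974) use Wald-type identities for tests with plug-in estimates. The summation by parts in Lemma 4 is the one behind the inequality of Hájek and Rényi (1955). The first-order argument in Appendix C is borrowed from reverse information projections (Li, 1999; Grünwald, de Heide and Koolen, 2024).

**Outline of the paper.** Section 2 fixes the model. Section 3 recalls ISM and states the upper bounds, Section 4 shows that the rate is exact, and Section 5 concludes. The appendices contain all proofs.

## 2 Setup and Notation for Shifting Means

Fix $K\ge2$ arms and the inputs of ISM, namely $U>0$, $\sigma^2>0$ and $\delta\in(0,1)$. Let $\mathbb E_t$ denote expectation given the arms and rewards observed before round $t$. In round $t$ the learner draws an arm $A_t$ from a distribution $\boldsymbol w_t$ in the simplex $\triangle_K$, chosen on the basis of this history. The environment draws a shift $B_t$ and potential rewards $(X_{t,a})_{a\in[K]}$, jointly independent of $A_t$ given the history. The learner sees only $X_t=X_{t,A_t}$. We write $\mathbb I_{t,a}$ for the indicator of $A_t=a$.

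The gap vector $\boldsymbol\Delta\in[0,2U]^K$ has exactly one zero entry, at the best arm $a^*$.

**Assumption 1.** For all $t$ and $a$, the conditional mean $\mu_{t,a}=\mathbb E_t[X_{t,a}\mid B_t]$ almost surely satisfies

- (a) $|\mu_{t,a}|\le U$;
- (b) $\mathbb E_t[e^{\eta(X_{t,a}-\mu_{t,a})}\mid B_t]\le e^{\eta^2\sigma^2/2}$ for all $\eta\in\mathbb R$;
- (c) $\mu_{t,a}=B_t-\Delta_a$.

This assumption is in force throughout. A learner that stops at time $\tau$ and recommends $\tilde a$ is *$\delta$-correct* if $\mathbb P\{\tau<\infty,\ \tilde a\ne a^*\}\le\delta$ on every such instance. We abbreviate

$$
L=\ln\frac{K-1}{\delta},\qquad \nu=\sqrt{\sigma^2+U^2},\qquad \Lambda=\frac{U}{\sigma^2},\qquad \kappa=\frac{\nu^2}{\sigma^2},
$$

and note that $L>0$, $\kappa\ge1$ and $\Lambda U\le\Lambda\nu\le\kappa$. Since a $\sigma^2$-sub-Gaussian variable has variance at most $\sigma^2$,

$$
\mathbb E_t[X_{t,a}-X_{t,b}]=\Delta_b-\Delta_a\qquad\text{and}\qquad \mathbb E_t[X_{t,a}^2]\le\nu^2. \tag{1}
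$$

Our analysis of the stopping time uses Assumption 1 only through (1).

## 3 Sample Complexity Analysis of the ISM Strategy

We recall the components of ISM in turn, each with the facts we need about it.

### 3.1 The Stopping and Recommendation Rules

For each ordered pair $a\neq b$, ISM chooses parameters $(\lambda_{t,a,b},\alpha_{t,a,b},\beta_{t,a,b})$ from the history before round $t$ and records the evidence

$$
z_{t,a,b}=\frac{\mathbb I_{t,a}}{w_{t,a}}\big(\lambda_{t,a,b}X_t-\alpha_{t,a,b}\big)+\frac{\mathbb I_{t,b}}{w_{t,b}}\big(-\lambda_{t,a,b}X_t-\beta_{t,a,b}\big).
$$

By (1), its *drift* is

$$
\mathbb E_t[z_{t,a,b}]=\lambda_{t,a,b}(\Delta_b-\Delta_a)-\alpha_{t,a,b}-\beta_{t,a,b}. \tag{2}
$$

With $Z_{t,a,b}=\sum_{s=1}^t z_{s,a,b}$, the algorithm stops at

$$
\tau=\inf\Big\{t\ge1:\ \max_a\min_{b\ne a}Z_{t,a,b}\ge L\Big\}
$$

and recommends an arm $\tilde a$ attaining the maximum.

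For $w_a,w_b>0$, put

$$
\phi_u=1-w_a-w_b+w_a\exp\Big(\frac{\lambda u-\alpha}{w_a}+\frac{\lambda^2\sigma^2}{2w_a^2}\Big)+w_b\exp\Big(\frac{-\lambda u-\beta}{w_b}+\frac{\lambda^2\sigma^2}{2w_b^2}\Big).
$$

We call $(\lambda,\alpha,\beta)$ *safe for* $(w_a,w_b)$ if $\lambda\ge0$ and $\max\{\phi_U,\phi_{-U}\}\le1$. The triple $(0,0,0)$ is always safe. Moreover, *safety is a convex condition on* $(w_a,w_b,\lambda,\alpha,\beta)$. Indeed, each exponential term is the perspective $(w,y)\mapsto wf(y/w)$ of a convex function $f$, and perspectives of convex functions are jointly convex for $w>0$ (Boyd and Vandenberghe, 2004, §3.2.6).

**Theorem 1** (Zierahn et al., 2026). *If each triple $(\lambda_{t,a,b},\alpha_{t,a,b},\beta_{t,a,b})$ is safe for $(w_{t,a},w_{t,b})$, then these rules are $\delta$-correct.*

Appendix A recalls the proof.

### 3.2 The Tuning Problem for Known Gaps

The largest safe drift at gap $x\in\mathbb R$ is

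$$
D(w_a,w_b,x)=\max\big\{\lambda x-\alpha-\beta:\ (\lambda,\alpha,\beta)\text{ safe for }(w_a,w_b)\big\}\;\ge\;0 .
$$

It extends continuously by $D=0$ when a weight vanishes. For a gap vector $\boldsymbol x\in[0,2U]^K$ whose only zero is at arm $a$, let

$$
D^*(\boldsymbol x)=\max_{\boldsymbol w\in\triangle_K}\min_{b\ne a}D(w_a,w_b,x_b). \tag{3}
$$

We write $D^*=D^*(\boldsymbol\Delta)$, which is positive by Theorem 6 below. We need only crude bounds on the optimal parameters.

**Lemma 2.** *Let $w_a,w_b>0$ with $w_a+w_b\le1$, and let $x\le2U$. Every safe triple has $\alpha+\beta\ge2\sigma^2\lambda^2$. In particular, $D(w_a,w_b,x)=0$ if $x\le 0$. Every safe triple with $\lambda x-\alpha-\beta\ge0$, and hence every maximiser, satisfies*

$$
\lambda\le\Lambda\qquad\text{and}\qquad|\alpha|,|\beta|\le3\kappa .
$$

### 3.3 The Sampling Rule for Unknown Gaps

ISM estimates the pairwise gaps by

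$$
\hat\Delta_{t,a,b}=\frac1t\sum_{s=1}^t\Big(\frac{\mathbb I_{s,a}}{w_{s,a}}-\frac{\mathbb I_{s,b}}{w_{s,b}}\Big)X_s,\qquad\hat\Delta_{0,a,b}=0,
$$

and the gap vector by $\hat{\boldsymbol\Delta}_t=(\max_a\hat\Delta_{t,a,b})_{b\in[K]}$. Writing $\wedge$ for the entrywise minimum, it proceeds as follows in round $t$.

1. If $\hat{\boldsymbol\Delta}_{t-1}$ has exactly one zero, let $\tilde{\boldsymbol w}_t$ attain $D^*(\hat{\boldsymbol\Delta}_{t-1}\wedge2U)$. Otherwise let $\tilde{\boldsymbol w}_t$ be uniform.
2. Sample $A_t$ with probabilities $w_{t,a}=(1-t^{-1/2})\,\tilde w_{t,a}+t^{-1/2}/K$.
3. For each $a\neq b$, use parameters attaining $D(w_{t,a},w_{t,b},\hat\Delta_{t-1,a,b}\wedge2U)$.

Any measurable choice among maximisers is allowed. For the analysis, we let these steps continue after $\tau$.

Let $\varepsilon_t=\max_{b\ne a^*}|\hat\Delta_{t,a^*,b}-\Delta_b|$ for $t\ge1$, and set $\varepsilon_0=0$. The next lemma holds however poor the estimates are, including when they point to the wrong arm.

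**Lemma 3.** *For all $t\ge1$ and $b\ne a^*$,*

$$
\mathbb E_t[z_{t,a^*,b}]\;\ge\;(1-t^{-1/2})D^*-2\Lambda\,\varepsilon_{t-1}.
$$

It remains to control the sum of the errors $\varepsilon_t$ and the deviation of the evidence from its drift. Both come from martingales whose increments have conditional variance $O(\sqrt t)$, because $1/w_{t,a}\le K\sqrt t$. One lemma covers both. Below, $\|\cdot\|$ is the Euclidean norm.

**Lemma 4.** *Let $(Y_t)_{t\ge0}$ be a martingale in $\mathbb R^d$ with $Y_0=0$ and $\mathbb E_t\|Y_t-Y_{t-1}\|^2\le v^2\sqrt t$ for a constant $v\ge0$. Let $N\ge1$ be a bounded stopping time with mean $m$. Then*

$$
\mathbb E\sum_{t=1}^{N-1}\frac{\|Y_t\|}{t}\le2v\,m^{3/4}\qquad\text{and}\qquad\mathbb E\max\{\|Y_{N-1}\|,\|Y_N\|\}\le3v\,m^{3/4}.
$$

Summing Lemma 3 up to the last round before stopping and applying Lemma 4 gives the main result.

**Theorem 5.** *Let $C=3+26K\kappa/D^*$. On every instance satisfying Assumption 1, and for every $\delta\in(0,1)$, ISM has*

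$$
\mathbb E[\tau]\le\bigg(\Big(\frac{1}{D^*}\ln\frac{K-1}{\delta}\Big)^{1/4}+C\bigg)^{4}.
$$

*In particular,*

$$
\limsup_{\delta\to0}\frac{\mathbb E[\tau]}{\ln(1/\delta)}\le\frac1{D^*(\boldsymbol\Delta)}.
$$

The theorem and the three lemmas are proved in Appendix B.

### 3.4 Interpretable Bounds

Let $\Delta_{\min}=\min_{b\ne a^*}\Delta_b$ and $\mathcal H=\Delta_{\min}^{-2}+\sum_{b\ne a^*}\Delta_b^{-2}$, so that $\mathcal H\le K\Delta_{\min}^{-2}$.

**Theorem 6.** *We have $1/D^*\le4(\sigma^2+U^2)\mathcal H$. If $\max_a\Delta_a\le U/2$, then also $1/D^*\ge2(\sigma^2+\gamma U^2)\mathcal H$, where $\gamma=3(\coth1-1)\approx0.939$.*

Zierahn et al. state the second bound under the slightly stronger condition $\max_a\Delta_a\le\gamma U/2$. Our proof, in Appendix C, replaces their closed-form parameters by an average over the two extreme shifts.

## 4 A Lower Bound for ISM

Zierahn et al. write their theorem with a limit, and their proof bounds the limit superior, as Theorem 5 does. The same tools show that the limit exists.

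**Proposition 7.** *ISM satisfies $L\le D^*\,\mathbb E[\tau]+18K^{3/2}\kappa\,(\mathbb E[\tau])^{3/4}$. Consequently $\mathbb E[\tau]=L/D^*+O(L^{3/4})$ as $\delta\to0$, and*

$$
\lim_{\delta\to0}\frac{\mathbb E[\tau]}{\ln(1/\delta)}=\frac1{D^*(\boldsymbol\Delta)}.
$$

The proof is in Appendix D.

## 5 Discussion & Conclusion

The sample complexity of ISM follows from a Lipschitz bound on the drift and a variance bound on the increments. Sub-Gaussianity is needed for correctness, but Theorem 5 and Proposition 7 hold for any rewards satisfying (1). Proposition 7 also shows that the first-order cost of ISM does not depend on the adversary's shifts. The exponent $3/4$ comes from using the exploration floor $1/(K\sqrt t)$ in every round, and we have not tried to improve it.

## A Upper Bound - Correctness - Details

**Proof of Theorem 1** (following Zierahn et al.). Fix $a\ne a^*$. Average over $A_t$ and use Assumption 1(b). This bounds $\mathbb E_t[e^{z_{t,a,a^*}}\mid B_t]$ by the expression defining $\phi_u$, with $\mu_{t,a}$ in place of $u$ in the first exponential and $\mu_{t,a^*}$ in the second. Since $\lambda\ge0$ and $\mu_{t,a}\le\mu_{t,a^*}$, this is at most $\phi_u$ at $u=\mu_{t,a^*}\in[-U,U]$. As $\phi_u$ is convex in $u$, safety bounds it by $1$.

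Thus $(e^{Z_{t,a,a^*}})_{t\ge0}$ is a nonnegative supermartingale starting at $1$. By Ville's inequality (Ville, 1939), such a process ever reaches $e^L$ with probability at most $e^{-L}=\delta/(K-1)$. Recommending $a$ requires this event, so a union bound over $a\ne a^*$ finishes the proof. ∎

## B Upper Bound - Sample Complexity - Details

**Proof of Theorem 5.** Consider the two vectors, indexed by $b\ne a^*$, with entries

$$
S_{t,b}=t\,(\hat\Delta_{t,a^*,b}-\Delta_b)\qquad\text{and}\qquad M_{t,b}=\sum_{s=1}^t\big(z_{s,a^*,b}-\mathbb E_s[z_{s,a^*,b}]\big).
$$

Both are martingales starting at zero, the first by (1). For any pair $a\ne b$, the bound $1/w_{t,a}+1/w_{t,b}\le2K\sqrt t$, together with (1) and Lemma 2, gives

$$
\mathbb E_t\Big[\Big(\frac{\mathbb I_{t,a}}{w_{t,a}}-\frac{\mathbb I_{t,b}}{w_{t,b}}\Big)^2X_t^2\Big]\le2K\nu^2\sqrt t,\qquad
\mathbb E_t[z_{t,a,b}^2]\le2K(\Lambda\nu+3\kappa)^2\sqrt t\le32K\kappa^2\sqrt t. \tag{4}
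$$

Summing over $b$ shows that Lemma 4 applies to $S$ with $v=2K\nu$ and to $M$ with $v=6K\kappa$.

Fix $n\ge1$, and let $N=\tau\wedge n$ and $m=\mathbb E N$. The algorithm has not stopped at time $N-1$, so some $b\ne a^*$ has $Z_{N-1,a^*,b}<L$. (If $N=1$, this holds because $L>0$.) Sum Lemma 3 over $t<N$, using $\varepsilon_t\le\|S_t\|/t$ and $\sum_{t<N}t^{-1/2}\le2\sqrt N$:

$$
L\;>\;D^*\big(N-1-2\sqrt N\big)-2\Lambda\sum_{t=1}^{N-1}\frac{\|S_t\|}{t}-\|M_{N-1}\|.
$$

Now take expectations. Jensen's inequality gives $\mathbb E[1+2\sqrt N]\le3\,\mathbb E N^{3/4}\le3m^{3/4}$, so by Lemma 4,

$$
D^*m\;\le\;L+\big(3D^*+8K\Lambda\nu+18K\kappa\big)\,m^{3/4}\;\le\;L+D^*C\,m^{3/4}.
$$

If $m\ge L/D^*$, dividing by $D^*m^{3/4}$ gives $m^{1/4}\le(L/D^*)^{1/4}+C$. If $m<L/D^*$, the same bound is trivial. The bound does not depend on $n$, and monotone convergence as $n\to\infty$ proves the theorem. ∎

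**Proof of Lemma 2.** Apply $e^y\ge1+y$ to both exponentials in $\phi_U\le1$. The terms in $U$ cancel, leaving

$$
\alpha+\beta\;\ge\;\frac{\lambda^2\sigma^2}{2}\Big(\frac1{w_a}+\frac1{w_b}\Big)\;\ge\;2\sigma^2\lambda^2. \tag{5}
$$

Applying it only to the first exponential and discarding the second gives $\alpha\ge-w_b\ge-1$. Symmetrically, $\phi_{-U}\le1$ gives $\beta\ge-1$.

If the objective is nonnegative, then $2\sigma^2\lambda^2\le\alpha+\beta\le\lambda x\le2U\lambda$. Hence $\lambda\le\Lambda$, and each of $\alpha,\beta$ is at most $2U\Lambda+1\le3\kappa$. ∎

**Proof of Lemma 3.** In round $1$ the estimate is $0$, so the maximiser has $2\sigma^2\lambda^2\le\alpha+\beta\le0$ and its drift is $0$, as required.

Let $t\ge2$. Write $\varepsilon=\varepsilon_{t-1}$, $\theta=1-t^{-1/2}$ and $x_b=\hat\Delta_{t-1,a^*,b}\wedge2U$. Since $\Delta_b\le2U$, we have $|x_b-\Delta_b|\le\varepsilon$. Put

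$$
G(\boldsymbol w)=\min_{b\ne a^*}D(w_{a^*},w_b,x_b).
$$

We first check that $\tilde{\boldsymbol w}_t$ *always maximises* $G$. If $x_b\le0$ for some $b\ne a^*$, then $G\equiv0$ by Lemma 2. Otherwise, the identity $\hat\Delta_{t-1,a,b}=\hat\Delta_{t-1,a^*,b}-\hat\Delta_{t-1,a^*,a}$ shows that $\hat{\boldsymbol\Delta}_{t-1}\wedge2U=\boldsymbol x$, with its only zero at $a^*$. The claim is then the definition of $\tilde{\boldsymbol w}_t$.

Let $\boldsymbol w^*$ attain $D^*$. Its entries are positive because $D^*>0$. Evaluate a maximiser for $D(w^*_{a^*},w^*_b,\Delta_b)$ at $x_b$ instead of $\Delta_b$. Since $\lambda\le\Lambda$, this loses at most $\Lambda\varepsilon$. Therefore

$$
G(\tilde{\boldsymbol w}_t)\ge G(\boldsymbol w^*)\ge D^*-\Lambda\varepsilon .
$$

Next, the zero triple is safe for $(1/K,1/K)$. By convexity, multiplying a safe triple for $(\tilde w_{t,a^*},\tilde w_{t,b})$ by $\theta$ thus gives a safe triple for $(w_{t,a^*},w_{t,b})$. It follows that $G(\boldsymbol w_t)\ge\theta\,G(\tilde{\boldsymbol w}_t)$. This also holds if $\tilde{\boldsymbol w}_t$ has a zero entry, as the right side is then $0$.

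Finally, by (2), the drift is the objective of a maximiser for $D(w_{t,a^*},w_{t,b},x_b)$, evaluated at $\Delta_b$ instead of $x_b$. This again loses at most $\Lambda\varepsilon$, so

$$
\mathbb E_t[z_{t,a^*,b}]\ge G(\boldsymbol w_t)-\Lambda\varepsilon\ge\theta(D^*-\Lambda\varepsilon)-\Lambda\varepsilon\ge\theta D^*-2\Lambda\varepsilon. \qquad∎
$$

**Proof of Lemma 4.** Let $\xi_t=Y_t-Y_{t-1}$ and $R=\sum_{t=1}^N\|\xi_t\|^2/t$. Summation by parts gives

$$
Q:=\frac{\|Y_N\|^2}{N}+\sum_{t=1}^{N-1}\frac{\|Y_t\|^2}{t(t+1)}=\sum_{t=1}^N\frac{\|Y_t\|^2-\|Y_{t-1}\|^2}{t}.
$$

The event $\{N\ge t\}$ is determined before round $t$, and $\mathbb E_t[\|Y_t\|^2-\|Y_{t-1}\|^2]=\mathbb E_t\|\xi_t\|^2$. Hence

$$
\mathbb EQ=\mathbb ER\le v^2\,\mathbb E\sum_{t=1}^Nt^{-1/2}\le2v^2\sqrt m .
$$

By Cauchy–Schwarz, both $\mathbb E\sqrt{NQ}$ and $\mathbb E\sqrt{NR}$ are therefore at most $\sqrt2\,v\,m^{3/4}$. On every path,

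$$
\sum_{t=1}^{N-1}\frac{\|Y_t\|}{t}\le\sqrt{2NQ},\qquad
\max\{\|Y_{N-1}\|,\|Y_N\|\}\le\|Y_N\|+\|\xi_N\|\le\sqrt{NQ}+\sqrt{NR},
$$

where the first bound is Cauchy–Schwarz with $\sum_{t<N}(t+1)/t\le2N$. Taking expectations and using $2\sqrt2\le3$ proves both claims. ∎

*Remark.* The definition of ISM presupposes that its maxima are attained, and this too follows from Lemma 2. The safe triples with nonnegative objective form a nonempty compact set, so the maximum in $D$ is attained. The function $D(\cdot,\cdot,x)$ is concave, hence continuous, on $(0,\infty)^2$. The first inequality in (5) gives $0\le D\le\min\{w_a,w_b\}\,x^2/(2\sigma^2)$, so $D$ is also continuous where a weight vanishes. Thus the maximum in (3) is attained.

## C Upper Bound - Interpretable Bounds - Details

**Proof of Theorem 6.** Fix $w_a,w_b>0$, $x>0$ and $\lambda\ge0$, and let $W=(1/w_a+1/w_b)^{-1}$. For a random variable $V$ with law $\pi$ on $\{-U,U\}$, define

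$$
\alpha_\pi=\frac{\lambda^2\sigma^2}{2w_a}+w_a\ln\mathbb E_\pi e^{\lambda V/w_a},\qquad
\beta_\pi=\frac{\lambda^2\sigma^2}{2w_b}+w_b\ln\mathbb E_\pi e^{-\lambda V/w_b}.
$$

*First bound.* Choose $\pi$ to maximise $\alpha_\pi+\beta_\pi$. For $u=\pm U$, the derivative of this sum as $\pi$ moves towards the point mass at $u$ is nonpositive:

$$
w_a\Big(\frac{e^{\lambda u/w_a}}{\mathbb E_\pi e^{\lambda V/w_a}}-1\Big)+w_b\Big(\frac{e^{-\lambda u/w_b}}{\mathbb E_\pi e^{-\lambda V/w_b}}-1\Big)\le0.
$$

The left side is exactly $\phi_u-1$ at $(\lambda,\alpha_\pi,\beta_\pi)$, so this triple is safe.

Hoeffding's lemma (Hoeffding, 1963) states that $\ln\mathbb Ee^{\eta V}\le\eta\,\mathbb EV+\eta^2U^2/2$ for all real $\eta$ when $|V|\le U$. Apply it to both logarithms. The means cancel, and we get $\alpha_\pi+\beta_\pi\le\lambda^2\nu^2/(2W)$. Taking $\lambda=Wx/\nu^2$ yields

$$
D(w_a,w_b,x)\ge\frac{Wx^2}{2\nu^2}.
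$$

As in Garivier and Kaufmann (2016), take $w_{a^*}=\Delta_{\min}^{-2}/\mathcal H$ and $w_b=\Delta_b^{-2}/\mathcal H$ for $b\neq a^*$. The pair $(a^*,b)$ then has $1/W\le2\mathcal H\Delta_b^2$, and so $D^*\ge1/(4\nu^2\mathcal H)$.

*Second bound.* Now let $\pi$ be uniform and $x\le U/2$. Every safe triple $(\lambda,\alpha,\beta)$ satisfies

$$
0\ge\mathbb E_\pi\phi_V-1=w_a\big(e^{(\alpha_\pi-\alpha)/w_a}-1\big)+w_b\big(e^{(\beta_\pi-\beta)/w_b}-1\big)\ge\alpha_\pi+\beta_\pi-\alpha-\beta .
$$

Hence $D(w_a,w_b,x)$ is at most the maximum over $\lambda\ge0$ of

$$
\lambda x-\frac{\lambda^2\sigma^2}{2W}-w_a\ln\cosh\frac{\lambda U}{w_a}-w_b\ln\cosh\frac{\lambda U}{w_b}.
$$

At the maximiser the derivative vanishes, so $x=\lambda\sigma^2/W+U\tanh(\lambda U/w_a)+U\tanh(\lambda U/w_b)$. Both arguments of $\tanh$ are therefore at most $\operatorname{artanh}(1/2)<0.55$. For $0\le y\le0.55$, integrating $\tanh y\ge y-y^3/3$ gives $\ln\cosh y\ge(1-y^2/6)\,y^2/2\ge\gamma y^2/2$. Consequently

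$$
D(w_a,w_b,x)\le\max_{\lambda\ge0}\Big(\lambda x-\frac{\lambda^2(\sigma^2+\gamma U^2)}{2W}\Big)\le\frac{\min\{w_a,w_b\}\,x^2}{2(\sigma^2+\gamma U^2)}.
$$

With $c=2(\sigma^2+\gamma U^2)D^*$, weights $\boldsymbol w^*$ attaining $D^*$ must then satisfy $w^*_b\ge c\,\Delta_b^{-2}$ for $b\ne a^*$ and $w^*_{a^*}\ge c\,\Delta_{\min}^{-2}$. Summing gives $1\ge c\,\mathcal H$. ∎

## D Lower Bound for ISM - Details

**Proof of Proposition 7.** We claim that on every path, for every $T\ge1$ and every arm $a$, some $b\ne a$ has

$$
\sum_{t=1}^T\mathbb E_t[z_{t,a,b}]\le TD^*.
$$

If $a\ne a^*$, take $b=a^*$. Every term is then nonpositive, by (2) and (5).

If $a=a^*$, average the weights and the parameters over rounds $1,\dots,T$, and call the averaged weights $\bar{\boldsymbol w}$. By convexity, the averaged triple of the pair $(a^*,b)$ is safe for $(\bar w_{a^*},\bar w_b)$. The sum is therefore at most $T\,D(\bar w_{a^*},\bar w_b,\Delta_b)$, and by (3) this is at most $TD^*$ for some $b$.

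Let $\bar M_t$ be the martingale of centred evidences for all ordered pairs. By Theorem 5, $\tau$ is almost surely finite. The claim with $T=\tau$ and $a=\tilde a$ gives $L\le D^*\tau+\|\bar M_\tau\|$. By (4), Lemma 4 applies to $\bar M$ with $v=6K^{3/2}\kappa$. Fatou's lemma then gives

$$
\mathbb E\|\bar M_\tau\|\le\liminf_{n\to\infty}\mathbb E\|\bar M_{\tau\wedge n}\|\le18K^{3/2}\kappa\,(\mathbb E\tau)^{3/4},
$$

which proves the stated inequality. Theorem 5 gives $\mathbb E\tau\le L/D^*+O(L^{3/4})$, and substituting this into the remainder gives $\mathbb E\tau\ge L/D^*-O(L^{3/4})$. ∎
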